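# Hidden convexity in risk-sensitive safety analysis: a quasi-polynomial approximation scheme for well-conditioned linear Gaussian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive safe sets are sub-level sets of the least achievable Conditional Value-at-Risk (CVaR) of a bounded maximum cost. They include the classical probabilistic safe sets, and the control problem that defines them is not convex. We study this problem for linear systems with Gaussian noise, a compact convex control set, polyhedral state constraints, and either state feedback or noisy output feedback. The cost is a non-decreasing $[0,1]$-valued function $\varphi$ of the constraint violation with $1-\varphi$ log-concave, such as an indicator or a clipped violation.

For a given initial state, our randomized algorithm returns a policy and an upper bound on its CVaR. With high probability, the bound is at most $1+\epsilon$ times the optimum over all history-dependent policies, plus $\delta$. The algorithm uses $\exp(O(\kappa\epsilon^{-1}\log^3\Xi))$ operations. Here $\Xi$ is polynomial in the dimension, horizon, number of constraints, scale of the data, and inverse risk level and tolerances. The condition number $\kappa$ compares the accumulated open-loop noise with the one-step noise, which must reach every constraint. It is bounded for uniformly contractive dynamics with isotropic noise and normalized constraints.

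The proof rests on an asymptotically exact convex reformulation and on an anti-concentration inequality that holds under every feedback policy. If the Gaussian noise is replaced by finitely supported noise, the same approximation task is NP-hard.

## I. Introduction

Stochastic safety analysis asks from which initial states a controller can keep a system inside a constraint set with high probability [3]. Chapman, Bonalli, Smith, Yang, Pavone, and Tomlin [1] refined this question so that it also reflects the severity of a violation. Their risk-sensitive safe sets are defined through the CVaR of the largest cost along a trajectory. They under-approximated these sets with one Markov decision process, and they named higher-dimensional systems as a goal for future work. An exact dynamic program on an augmented state space followed in [2].

Dimension remains the main obstacle. Dynamic programming on a grid has error bounds, but the grid is exponentially large in the state dimension [4]. Under partial observation, the dynamic program runs on a space of probability measures [5], [6]. For linear systems with convex constraints, Vinod and Oishi gave conditions under which the maximal safety probability is log-concave in the initial state, and they developed scalable under-approximations using open-loop or affine controllers [7], [8]. Barrier certificates provide other sufficient conditions [9], [10]. We know of no published method that reaches a prescribed accuracy for this problem while avoiding exponential dependence on both the dimension and the horizon, even for stable linear Gaussian systems.

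Methods for convex multistage stochastic programs, such as [11]–[13], do not apply directly. The cost in [1] is bounded, and its standard instances are an indicator and a clipped distance. Neither is convex. Indeed, two policies can each be safe with probability one half while their average is never safe.

Our primary contribution is an approximation scheme for this non-convex problem (Theorem 1). It covers linear Gaussian systems with hard convex control constraints, polyhedral state constraints that the process noise reaches at every step, and costs with a log-concave complement. At a fixed relative accuracy, its running time is quasi-polynomial when the condition number $\kappa$ is bounded and the data are polynomially scaled. The benchmark is the best history-dependent policy for the same noise and the same constraints. In particular, the scheme approximates the least probability of leaving the constraint set, including under noisy output feedback.

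Our secondary contribution is the structure behind the scheme (Theorem 2). We introduce a fictitious helper who shifts the noise at a quadratic price. Optimizing the controller and the helper together is a convex problem. Every feasible point of this problem yields a policy for the actual system, which has no helper, and the conversion is asymptotically lossless.

Several ingredients have precedents.

- The variational formula behind the helper is due to Boué and Dupuis [14]. Borell used such a formula to prove Prékopa–Leindler-type inequalities [15]. The link between exponential criteria and cooperative games goes back to Jacobson [16].
- Polynomial decision rules appear in [17]. Gaussian smoothing followed by truncation is familiar from Banach space theory [18] and learning theory [19], [20].
- Lemma 3 is a closed-loop relative of the anti-concentration bounds of Nazarov [21] and of Chernozhukov, Chetverikov, and Kato [22].

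*Organization.* Sec. II collects background. Sec. III states the problem and the main result. Sec. IV derives the convex reformulation, and Sec. V turns it into an algorithm. Sec. VI gives two examples, the second of which shows that the noise assumption cannot simply be dropped. Sec. VII concludes.

## II. Background on CVaR and Gaussian Analysis

We write $|\cdot|$ for the Euclidean norm, $\|F\|_2=(E|F|^2)^{1/2}$, and $y_+=\max(y,0)$. A function $f\ge0$ is *log-concave* if $-\log f$ is convex, with the value $+\infty$ allowed. Constants in $O(\cdot)$ are absolute unless stated otherwise.

For a random variable $G\in[0,1]$ and a risk level $\alpha\in(0,1]$, we use the representation [23]
$$
\mathrm{CVaR}_\alpha(G)=\min_{s\in[0,1]}\Big(s+\tfrac1\alpha E(G-s)_+\Big). \tag{1}
$$

We also use three standard facts.

**Fact 1 (Boué–Dupuis formula; a special case of [14]).** Let $\beta$ be a standard Brownian motion on $[0,k]$ with augmented filtration $(\mathcal F_s)$. Put $Z_i=\beta_i-\beta_{i-1}$ for $i=1,\dots,k$. For every bounded Borel function $\Psi:\mathbb R^k\to\mathbb R$,
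$$
-\log Ee^{-\Psi(Z)}=\inf_v E\Big[\Psi(Z+\bar v)+\tfrac12\int_0^kv_s^2\,ds\Big],\qquad \bar v_i=\int_{i-1}^iv_s\,ds .
$$
The infimum is over progressively measurable $v$ with $E\int_0^k v_s^2\,ds<\infty$.

**Fact 2 (Hermite expansions [24, Ch. 11]).** Let $\xi,\xi'$ be independent standard Gaussian vectors. Products of normalized Hermite polynomials form an orthonormal basis for the square-integrable functions of $\xi$. For $\rho\in(0,1)$, the operator
$$
\mathcal T_\rho F(\xi)=E\big[F(\rho\xi+\sqrt{1-\rho^2}\,\xi')\mid\xi\big]
$$
multiplies each basis element of total degree $j$ by $\rho^j$. If $F$ depends only on some coordinates, then its expansion involves only those coordinates.

**Fact 3 (Stochastic subgradient method [25]).** Let $\mathcal J$ be convex and continuous on the Euclidean ball of radius $R_0$ about the origin. Suppose that we can sample unbiased subgradients with second moment at most $\Gamma^2$. Run $I$ projected steps of size $R_0/(\Gamma\sqrt I)$ from the origin. Then the average iterate $\bar\theta$ satisfies $E\mathcal J(\bar\theta)-\min\mathcal J\le R_0\Gamma/\sqrt I$.

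## III. Risk-Sensitive Safety Analysis for Linear Gaussian Systems

### A. System and Policies

For $t=0,\dots,T-1$, consider
$$
X_{t+1}=F_tX_t+B_tU_t+o_t+D_t,\qquad Y_t=C_tX_t+D'_t,\qquad X_0=x\in\mathbb R^n. \tag{2}
$$
The matrices and the offsets $o_t$ are known. The vectors $D_t$ and $D_t'$ are mutually independent centered Gaussians with known, possibly singular, covariances. The dimensions of $U_t$ and $Y_t$ are at most $n$, which can be arranged by padding the state.

The control set $A\subset\mathbb R^m$ is non-empty, compact, and convex. Let $\mathcal A=A\times\dots\times A\subset\mathbb R^{mT}$, and let $R>0$ be a known bound on $|u|$ for $u\in\mathcal A$.

A *policy* $\pi\in\Pi$ consists of Borel maps
$$
U_t=\pi_t(Y_0,\dots,Y_t,\Theta)\in A,
$$
where $\Theta$ is a random seed independent of the noise. When $C_t$ is the identity and $D_t'=0$, these policies generate the same trajectory laws as the randomized history-dependent policies of [1].

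### B. Risk-Sensitive Safe Sets

The constraint set is $K=\{x:\ell(x)\le0\}$, where
$$
\ell(x)=\max_{1\le i\le M}(h_i^\top x-\bar h_i).
$$

**Assumption 1 (Cost).** The cost is $g_K=\varphi\circ\ell$, where $\varphi:\mathbb R\to[0,1]$ is non-decreasing and $1-\varphi$ is log-concave.

The main examples are the indicator $\varphi=1_{(0,\infty)}$ and the clipped violation $\varphi(y)=\min\{1,(y-y_0)_+/(y_1-y_0)\}$ with $y_0<y_1$. Other bounded ranges reduce to $[0,1]$ by an increasing affine map, which commutes with CVaR.

**Definition 1 (Risk-sensitive safe sets [1]).** Let $G=\max_{0\le t\le T}g_K(X_t)$. Let $W_\alpha(x,\pi)$ be $\mathrm{CVaR}_\alpha(G)$ under the policy $\pi$, and define
$$
W_\alpha^*(x)=\inf_{\pi\in\Pi}W_\alpha(x,\pi),\qquad \mathcal S_\alpha^r=\{x:W_\alpha^*(x)\le r\}.
$$

For the indicator cost, $W_1^*(x)$ is the least probability of leaving $K$, and $\mathcal S_1^r$ is the probabilistic safe set of [3].

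Define the response to the noise alone by $X_0^\circ=0$ and $X_{t+1}^\circ=F_tX_t^\circ+D_t$. Put
$$
\underline\sigma^2=\min_{i,t}\operatorname{Var}(h_i^\top D_t),\qquad \bar\sigma^2=\max_{i,t}\operatorname{Var}(h_i^\top X_t^\circ).
$$

**Assumption 2 (Noise reaches every constraint).** It holds that $\underline\sigma>0$.

The *condition number* is $\kappa=\bar\sigma/\underline\sigma\ge1$. Suppose, for example, that $\|F_t\|\le a<1$, that the $h_i$ are unit vectors, and that the $D_t$ share an isotropic covariance. Then $\kappa\le(1-a^2)^{-1/2}$ for all $n$, $M$, and $T$.

The next lemma is the usual reduction to purified outputs [26]. Its proof is in the Appendix.

**Lemma 1 (Normal form).** In polynomially many operations, one can express the noise linearly in terms of a standard Gaussian vector $Z\in\mathbb R^k$, with $k\le2nT$, and find integers $0\le k_0\le\dots\le k_{T-1}\le k$ with the following properties.

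1. Policies are equivalent to Borel maps $U_t=\pi_t(Z_1,\dots,Z_{k_t},\Theta)\in A$.
2. The variable $L=\max_{1\le t\le T}\ell(X_t)$ equals $L(U,Z)$, where
$$
L(u,z)=\max_{1\le j\le MT}(a_j+b_j^\top u+c_j^\top z),\qquad |c_j|\le\bar\sigma . \tag{3}
$$

We use this form from now on and write $\bar b=\max_j|b_j|$.

### C. Main Result

We count operations on real numbers. Arithmetic, elementary functions, a Gaussian sample, a Euclidean projection onto $A$, and an evaluation of $\varphi$ each count as one operation. So does an evaluation of the one-dimensional envelope (9) below, together with a subgradient. That envelope has a closed form for the indicator and clipped costs.

**Theorem 1 (Approximation scheme).** *Consider the system (2) under Assumptions 1 and 2. Let $x\in\mathbb R^n$, $\alpha,\epsilon\in(0,1]$, and $\delta\in(0,\frac12)$ be given, and put*
$$
\Xi=\frac{nMT}{\alpha\epsilon\delta}\Big(1+\kappa+\frac{\bar bR}{\underline\sigma}\Big).
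$$
*A randomized algorithm with $\exp(O(\kappa\epsilon^{-1}\log^3\Xi))$ operations returns a policy $\hat\pi\in\Pi$ and a number $\hat W$ such that, with probability at least $1-\delta$,*
$$
W_\alpha^*(x)\le W_\alpha(x,\hat\pi)\le\hat W\le(1+\epsilon)W_\alpha^*(x)+\delta. \tag{4}
$$
*The policy can be executed within the same operation bound.*

Theorem 1 gives a two-sided membership test: accept $x$ when $\hat W\le r$. On the event (4), an accepted state lies in $\mathcal S_\alpha^r$ and $\hat\pi$ meets the specification. Conversely, a state in $\mathcal S_\alpha^{(r-\delta)/(1+\epsilon)}$ is accepted.

**Remark 1 (Comparison with the soft-maximum bound).** The bound in [1] is $\frac1\gamma\log(\frac1\alpha E\sum_te^{\gamma g_K(X_t)})$. It applies to far more general systems, but it has no relative accuracy. Take the indicator cost, $\alpha=1$, and a policy with failure probability $q\in(0,\frac12]$. The expectation is at least $\max(2,e^\gamma q)$, so the bound is at least $\log2/(2\log(1/q))$ for every $\gamma$. For $q=10^{-6}$, this exceeds $0.025$.

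We prove Theorem 1 at the end of Sec. V.

## IV. A Convex Reformulation

Let $\phi:\mathbb R^{mT}\times\mathbb R^k\to[0,\infty)$ be convex, $\lambda_u$-Lipschitz in its first argument, and $\lambda_z$-Lipschitz in its second. This section studies
$$
\Lambda=-\log\sup_{\pi\in\Pi}E^\pi e^{-\phi(U,Z)}\in[0,\infty).
$$

We split each noise coordinate into $N$ pieces. Let $\xi$ be standard Gaussian in $\mathbb R^{kN}$, and define $S:\mathbb R^{kN}\to\mathbb R^k$ by
$$
(S\xi)_i=N^{-1/2}\sum_{j=(i-1)N+1}^{iN}\xi_j .
$$
The rows of $S$ are orthonormal. We call the indices in the $i$th sum the $i$th *block*.

**Definition 2 (Causal pairs).** Let $U\in\mathbb R^{mT}$ and $V\in\mathbb R^{kN}$ be square-integrable Borel functions of $\xi$. The pair $(U,V)$ is *causal* if each $U_t$ depends only on $\xi_1,\dots,\xi_{k_tN}$ and each $V_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. Its cost is
$$
\mathcal J(U,V)=E\Big[\phi\big(U,S(\xi+V)\big)+\lambda_u\operatorname{dist}(U,\mathcal A)+\tfrac12|V|^2\Big]. \tag{5}
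$$

Causal pairs form a linear space, and $\mathcal J$ is convex on it. The variable $V$ is the helper's shift.

**Definition 3 (Induced policy).** Given a causal pair, draw a standard Gaussian seed $\Theta\in\mathbb R^{kN}$ and set
$$
\zeta=S^\top Z+(\mathrm{Id}-S^\top S)\Theta .
$$
Compute $\hat\xi_j=\zeta_j-V_j(\hat\xi_1,\dots,\hat\xi_{j-1})$ recursively. At time $t$, apply $\hat U_t=\operatorname{proj}_AU_t(\hat\xi)$.

The $i$th block of $\zeta$ depends only on $Z_i$ and $\Theta$. Hence $\hat U_t$ depends only on $Z_1,\dots,Z_{k_t}$ and $\Theta$, and Definition 3 describes an element of $\Pi$. The controller acts as though the observed noise had already been shifted by the helper.

**Theorem 2 (Hidden convexity).** *Let $\phi$ be as above, and let $N\ge1$.*

*(a) The policy induced by any causal pair satisfies $Ee^{-\phi(\hat U,Z)}\ge e^{-\mathcal J(U,V)}$.*

*(b) The infimum of $\mathcal J$ over causal pairs satisfies*
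$$
\Lambda\le\inf\mathcal J\le\Lambda+\lambda_z\sqrt{2\Lambda/N}.
$$
*The same bounds hold for the infimum over causal pairs with $U\in\mathcal A$ almost surely.*

*Proof.* (a) Since $S^\top S$ is an orthogonal projection, $\zeta$ is standard Gaussian and $S\zeta=Z$.

The map $\xi\mapsto\xi+V(\xi)$ shifts each coordinate by a function of the earlier ones. It is therefore a Borel bijection with inverse $\zeta\mapsto\hat\xi$, and it preserves Lebesgue measure by Fubini's theorem. Changing variables in the Gaussian integral gives
$$
Ee^{-\phi(\hat U,Z)}=E\exp\Big(-\phi\big(\operatorname{proj}_{\mathcal A}U,\,S(\xi+V)\big)-V^\top\xi-\tfrac12|V|^2\Big).
$$
Causality gives $E[V^\top\xi]=0$. Also, $\phi(\operatorname{proj}_{\mathcal A}u,z)\le\phi(u,z)+\lambda_u\operatorname{dist}(u,\mathcal A)$. Jensen's inequality now proves (a).

(b) The lower bound follows from (a). For the upper bound, fix $\epsilon'>0$. By conditioning on the seed, we find a deterministic policy $\pi:\mathbb R^k\to\mathcal A$ such that $\Psi(z)=\phi(\pi(z),z)$ satisfies
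$$
-\log Ee^{-\Psi(Z)}\le\Lambda+\epsilon'.
$$
The function $\Psi$ need not be convex. It is non-negative, and it has at most linear growth because $\mathcal A$ is compact.

Apply Fact 1 to $\min(\Psi,H)$, where $H>0$. We obtain a drift $v$ with
$$
E\Big[\min\big(\Psi(Z+\bar v),H\big)+\tfrac12\int_0^kv_s^2\,ds\Big]\le\Lambda+2\epsilon'.
$$
In particular,
$$
E|\bar v|^2\le E\int_0^kv_s^2\,ds\le2\Lambda+4\epsilon'. \tag{6}
$$
Thus $E\Psi(Z+\bar v)^2$ is bounded independently of $H$. Since $(\Psi-H)_+\le\Psi^2/H$, a sufficiently large $H$ gives
$$
E\Big[\Psi(Z+\bar v)+\tfrac12\int_0^kv_s^2\,ds\Big]\le\Lambda+3\epsilon'. \tag{7}
$$

Next, we discretize the drift with a delay of one step. Put $\xi_j=\sqrt N(\beta_{j/N}-\beta_{(j-1)/N})$, so that $S\xi=Z$. Let $V_j'=0$ if $j$ is the first index of its block, and otherwise let
$$
V'_j=\sqrt N\int_{(j-2)/N}^{(j-1)/N}v_s\,ds.
$$
Then $(SV')_i=\int_{i-1}^{i-1/N}v_s\,ds$. The Cauchy–Schwarz inequality gives
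$$
|V'|^2\le\int_0^kv_s^2\,ds,\qquad|\bar v-SV'|^2\le\frac1N\int_0^kv_s^2\,ds.
$$
Put $U'=\pi(Z+\bar v)\in\mathcal A$. By (6), (7), and the Lipschitz property of $\phi$,
$$
E\Big[\phi\big(U',S(\xi+V')\big)+\tfrac12|V'|^2\Big]\le\Lambda+3\epsilon'+\lambda_z\sqrt{(2\Lambda+4\epsilon')/N}. \tag{8}
$$

Finally, let $(U,V)=E[(U',V')\mid\xi]$. The variable $U_t'$ is $\mathcal F_{k_t}$-measurable, and $V_j'$ is $\mathcal F_{(j-1)/N}$-measurable. Later Brownian increments are independent of these sigma algebras, so $(U,V)$ has a causal version. Convexity of $\mathcal A$ gives $U\in\mathcal A$. By the conditional Jensen inequality, $\mathcal J(U,V)$ is at most the left-hand side of (8). Let $\epsilon'\to0$. ∎

## V. Approximation Method

Call $f:\mathbb R\to[0,1]$ a *profile* if it is non-increasing and log-concave. For $\nu\ge1$, define
$$
q_\nu^*(f)=\inf_{\pi\in\Pi}E^\pi\big[1-f(L(U,\nu Z))\big].
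$$
This is the optimal expected loss when all noise is multiplied by $\nu$. Without arguments, $L$ always means $L(U,Z)$. We first solve the problem with two small margins, and then we remove them.

### A. Approximation with Margins

**Theorem 3 (Scheme with margins).** *Consider the system (2), without Assumption 2. Let $f$ be a profile, and let $\nu\in(1,2]$, $\eta>0$, and $\delta\in(0,\frac12)$. Put*
$$
\Xi_\eta=\frac{nMT}{\delta}\Big(2+\frac{\bar bR+\bar\sigma}{\eta}\Big).
$$
*A randomized algorithm with $\exp(O((\nu-1)^{-1}\log^2\Xi_\eta))$ operations returns $\hat\pi\in\Pi$ such that, with probability at least $1-\delta$,*
$$
E^{\hat\pi}[1-f(L-\eta)]\le\nu^2q_\nu^*(f)+\delta .
$$
*The policy can be executed within the same operation bound.*

The exponent in Theorem 3 depends only logarithmically on the system gains. For fixed $\nu$, the bound therefore remains quasi-polynomial when the gains grow polynomially in $T$.

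The proof uses a lemma that reduces (5) to polynomials. Let $\mathcal J_\nu$ and $\Lambda_\nu$ denote the quantities of Sec. IV for the function $(u,z)\mapsto\phi(u,\nu z)$.

**Lemma 2 (Low-degree causal pairs).** *Let $\nu\in(1,2]$ and $d\in\mathbb N$. Let $(U,V)$ be causal, with $U\in\mathcal A$ and $\mathcal J_\nu(U,V)\le H$. There is a causal pair $(U^d,V^d)$ of polynomials of degree at most $d$ such that $\|U^d\|_2^2+\|V^d\|_2^2\le R^2+8H$ and*
$$
\mathcal J(U^d,V^d)\le\nu^2\mathcal J_\nu(U,V)+\nu^{-d}\big(2\lambda_uR+\lambda_z\sqrt{2H}\big).
$$

*Proof.* Put $\rho=1/\nu$, $\tilde U=\mathcal T_\rho U$, and $\tilde V=\nu\mathcal T_\rho V$. This pair is causal, and $\tilde U\in\mathcal A$. Since $\mathcal T_\rho\xi=\rho\xi$,
$$
\mathcal T_\rho\big(U,\nu S(\xi+V)\big)=\big(\tilde U,S(\xi+\tilde V)\big).
$$
The vector $\rho\xi+\sqrt{1-\rho^2}\,\xi'$ is standard Gaussian, so Jensen's inequality gives
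$$
E\phi\big(\tilde U,S(\xi+\tilde V)\big)\le E\phi\big(U,\nu S(\xi+V)\big).
$$
Also, $\|\tilde V\|_2\le\nu\|V\|_2$ and $\phi\ge0$. Hence $\mathcal J(\tilde U,\tilde V)\le\nu^2\mathcal J_\nu(U,V)$.

Obtain $(U^d,V^d)$ from $(\tilde U,\tilde V)$ by deleting all Hermite terms of degree greater than $d$. This preserves causality and does not increase $L^2$ norms. Since $\|U\|_2\le R$ and $\|V\|_2^2\le2H$, the stated norm bound follows. Fact 2 also gives
$$
\|\tilde U-U^d\|_2\le\nu^{-d}R,\qquad\|\tilde V-V^d\|_2\le\nu^{-d}\sqrt{2H}.
$$
The sum of the first two terms in (5) is $2\lambda_u$-Lipschitz in $U$ and $\lambda_z$-Lipschitz in $V$. The expectation of the third term does not increase under truncation. This proves the lemma. ∎

*Proof of Theorem 3.* If $f\equiv0$, then any policy works. Otherwise, rescale the controls so that $R=1$, which leaves $\bar bR$ unchanged.

*Step 1: A Lipschitz objective.* Put $\lambda=\eta^{-1}\log(4/\delta)$ and
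$$
\psi(y)=\inf_{y'\in\mathbb R}\big\{-\log f(y')+\lambda(y-y')_+\big\}. \tag{9}
$$
This function is finite, non-negative, convex, non-decreasing, and $\lambda$-Lipschitz. We have $e^{-\psi(y)}=\sup_{y'}f(y')e^{-\lambda(y-y')_+}$. Taking $y'=y$ gives a lower bound. Separating the cases $y'\ge y-\eta$ and $y'<y-\eta$ gives an upper bound. Thus
$$
f(y)\le e^{-\psi(y)}\le f(y-\eta)+\delta/4. \tag{10}
$$
Take $\phi(u,z)=\psi(L(u,z))$. By (3), this function is convex, and we may use $\lambda_u=\lambda\bar b$ and $\lambda_z=\lambda\bar\sigma$. By (10), $e^{-\Lambda_\nu}\ge1-q_\nu^*(f)$.

*Step 2: A finite-dimensional convex program.* Put $H=1+\log(1/\delta)$. Choose the least positive integers $N$ and $d$ with
$$
2\lambda_z\sqrt{2H/N}\le\delta/32,\qquad\nu^{-d}\big(2\lambda_u+\lambda_z\sqrt{2H}\big)\le\delta/4 .
$$
Then $N\le\Xi_\eta^{O(1)}$ and $d=O((\nu-1)^{-1}\log\Xi_\eta)$.

Let $\chi(\xi)\in\mathbb R^Q$ list the Hermite basis elements of degree at most $d$. Here $Q\le(kN+1)^d$ and $E|\chi|^2=Q$. Polynomial causal pairs have the form $(U,V)=\theta\chi(\xi)$, where causality fixes certain entries of the matrix $\theta$ at zero. Orthonormality gives $|\theta|^2=\|U\|_2^2+\|V\|_2^2$, where $|\theta|$ is the Frobenius norm. The algorithm minimizes $\mathcal J$ over these matrices, subject to $|\theta|\le R_0=\sqrt{1+8H}$.

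If $q_\nu^*(f)\ge1-\delta$, then every policy satisfies the conclusion. We may therefore assume that $\Lambda_\nu\le\log(1/\delta)$. Theorem 2(b), applied with Lipschitz constant $\nu\lambda_z\le2\lambda_z$, gives a causal pair with $U\in\mathcal A$ and
$$
\mathcal J_\nu(U,V)\le\Lambda_\nu+\delta/16\le H.
$$
By Lemma 2, the value of the convex program is at most $\nu^2\Lambda_\nu+\delta/2$.

*Step 3: Solving the program.* For fixed $\xi$, the sum of the first two terms in (5) is convex in $\theta$, with Lipschitz constant $(2\lambda_u+\lambda_z)|\chi(\xi)|$. The expectation of the third term is half the squared norm of the coefficients of $V$, and its gradient has norm at most $R_0$. One sample of $\xi$ therefore gives an unbiased subgradient with second moment at most $\Gamma^2$, where
$$
\Gamma=(2\lambda_u+\lambda_z)\sqrt Q+R_0 .
$$
Use Fact 3 with $I=\lceil(4R_0\Gamma/\delta^2)^2\rceil$. By Markov's inequality, the resulting pair is within $\delta/4$ of optimal with probability at least $1-\delta$.

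Let $\hat\pi$ be the policy induced by this pair. On the event just described, Theorem 2(a) and Bernoulli's inequality give
$$
E^{\hat\pi}e^{-\psi(L)}\ge e^{-\nu^2\Lambda_\nu-3\delta/4}\ge\big(1-q_\nu^*(f)\big)^{\nu^2}-\tfrac{3\delta}4\ge1-\nu^2q_\nu^*(f)-\tfrac{3\delta}4 .
$$
The upper bound in (10) yields the claimed inequality. The costs of computing and executing $\hat\pi$ are polynomial in $(kN+1)^d$ and $\Xi_\eta$. ∎

### B. Removing the Margins

A margin in the constraint level could matter greatly if a controller were able to concentrate $L$ near that level. The next lemma rules this out. Its multiplicative factor does not accumulate over time.

**Lemma 3 (Anti-concentration under feedback).** *Let Assumption 2 hold. For every $\pi\in\Pi$, every non-increasing $f:\mathbb R\to[0,1]$, and all $\Delta,\tau>0$,*
$$
E^\pi[1-f(L+\Delta\underline\sigma)]\le\mu\,E^\pi[1-f(L)]+MTe^{-\tau^2/2},\qquad\mu=e^{\Delta\tau+\Delta^2/2}.
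$$

*Proof.* We first consider one time step. Let $e_1,\dots,e_M$ be unit vectors, let $r_1,\dots,r_M$ be real numbers, and put $\Phi(y)=\max_i(e_i^\top y-r_i)$. We claim that a standard Gaussian vector $\zeta$ satisfies
$$
P(\Phi(\zeta)>0)\le\mu P(\Phi(\zeta)>\Delta)+Me^{-\tau^2/2}. \tag{11}
$$

Let $\mathcal C_i$ be the set of points at which $i$ is the smallest maximizing index. Translation by $\Delta e_i$ raises the $i$th term by $\Delta$ and every other term by at most $\Delta$. It therefore maps $\mathcal C_i$ into itself and raises $\Phi$ there by exactly $\Delta$.

Put $\mathcal E_i=\{y\in\mathcal C_i:\Phi(y)>0,\ e_i^\top y\le\tau\}$. The sets $\mathcal E_i+\Delta e_i$ are disjoint subsets of $\{\Phi>\Delta\}$. On $\mathcal E_i$, the translation multiplies the Gaussian density by $e^{-\Delta e_i^\top y-\Delta^2/2}\ge1/\mu$. Hence
$$
\sum_iP(\zeta\in\mathcal E_i)\le\mu P(\Phi(\zeta)>\Delta).
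$$
The rest of $\{\Phi>0\}$ lies in $\bigcup_i\{e_i^\top y>\tau\}$, which has probability at most $Me^{-\tau^2/2}$. This proves (11).

Now fix $r\in\mathbb R$. Let $t^\star$ be the first $t\in\{1,\dots,T\}$ with $\ell(X_t)>r$, and let $t^\star=\infty$ if there is none. For $t<T$, condition on $\Theta$, $D_0,\dots,D_{t-1}$, and $D_0',\dots,D_t'$. This fixes $X_t$, $U_t$, and whether $t^\star>t$. The vector $D_t$ is a linear image of an independent standard Gaussian vector $\zeta$, so we can write
$$
h_i^\top X_{t+1}-\bar h_i-r=\sigma_i(e_i^\top\zeta-r_i),\qquad\sigma_i\ge\underline\sigma,\quad|e_i|=1 .
$$
On $\{t^\star>t\}$, the condition $\Phi(\zeta)>0$ is equivalent to $t^\star=t+1$. The condition $\Phi(\zeta)>\Delta$ implies both $t^\star=t+1$ and $L>r+\Delta\underline\sigma$. Thus (11) gives
$$
P(t^\star=t+1)\le\mu P(t^\star=t+1,\ L>r+\Delta\underline\sigma)+Me^{-\tau^2/2}.
$$
The events on the right are disjoint for different $t$. Summing over $t$ and replacing $r$ by $r-\Delta\underline\sigma$, we obtain
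$$
P(L+\Delta\underline\sigma\in\mathcal I)\le\mu P(L\in\mathcal I)+MTe^{-\tau^2/2}
$$
for every $\mathcal I=(r,\infty)$.

This inequality extends to closed upper half-lines by a limit, and it is trivial for $\emptyset$ and $\mathbb R$. Each set $\{y:1-f(y)>s\}$ has one of these forms. Integration over $s\in(0,1)$ completes the proof. ∎

**Lemma 4 (Scheme without margins).** *Let Assumption 2 hold. Let $f$ be a profile, $\epsilon\in(0,1]$, and $\delta\in(0,\frac12)$. Within the operation bound of Theorem 1 for $\alpha=1$, one can compute and execute a policy $\hat\pi$ such that, with probability at least $1-\delta$,*
$$
E^{\hat\pi}[1-f(L)]\le(1+\epsilon)q_1^*(f)+\delta .
$$

*Proof.* Choose
$$
\delta'=\frac\delta8,\qquad\tau=\sqrt{2\log(MT/\delta')},\qquad\Delta=\frac{\epsilon}{12\tau},\qquad\eta=\Delta\underline\sigma,\qquad\nu=1+\frac{\Delta}{\kappa\tau}.
$$
Then $\tau\ge2$ and $MTe^{-\tau^2/2}=\delta'$. Moreover, $\mu\le e^{\epsilon/10}$ and $\nu^2\le e^{\epsilon/24}$.

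Outside an event of probability at most $\delta'$, we have $c_j^\top Z\le\bar\sigma\tau$ for every $j$. In that case, (3) gives
$$
L(U,\nu Z)\le L(U,Z)+(\nu-1)\bar\sigma\tau=L+\eta .
$$
Apply Lemma 3 to an arbitrary policy and take the infimum over policies. This yields
$$
q_\nu^*(f)\le\mu\,q_1^*(f)+2\delta'. \tag{12}
$$

Run the algorithm of Theorem 3 with $(\nu,\eta,\delta')$, and let $\hat\pi$ be its output. Apply Lemma 3 to $\hat\pi$ and $f(\cdot-\eta)$, and then use Theorem 3 and (12). With probability at least $1-\delta'$,
$$
\begin{aligned}
E^{\hat\pi}[1-f(L)]&\le\mu\,E^{\hat\pi}[1-f(L-\eta)]+\delta'\\
&\le\mu^2\nu^2q_1^*(f)+(2\mu\nu^2+\mu+1)\delta' .
\end{aligned}
$$
Here $\mu^2\nu^2\le e^{\epsilon/4}\le1+\epsilon$ and $2\mu\nu^2+\mu+1\le8$, which proves the inequality.

For the operation bound, note that $(\nu-1)^{-1}=12\kappa\tau^2/\epsilon=O(\kappa\epsilon^{-1}\log\Xi)$ and $\log\Xi_\eta=O(\log\Xi)$. ∎

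We now prove the main result.

*Proof of Theorem 1.* Since $\varphi$ is non-decreasing, $G=\max\{\varphi(\ell(x)),\varphi(L)\}$. For $s\in[0,1)$, define
$$
f_s(y)=\min\Big\{1,\ \frac{1-\varphi(\ell(x))}{1-s},\ \frac{1-\varphi(y)}{1-s}\Big\}.
$$
A minimum of log-concave functions is log-concave, so $f_s$ is a profile. Moreover,
$$
(G-s)_+=(1-s)\big(1-f_s(L)\big). \tag{13}
$$

Let $J=\lceil4/\delta\rceil$, and consider the grid $s\in\{0,1/J,\dots,1\}$. For each grid point $s<1$, apply Lemma 4 to $f_s$, with $\alpha\delta/(4J)$ in place of $\delta$, to obtain a policy $\pi^s$. Choose $\pi^1$ arbitrarily. All these runs succeed with probability at least $1-\delta/4$, and we work on that event. Put
$$
w_s=s+\tfrac1\alpha E^{\pi^s}(G-s)_+ .
$$
By (1), $W_\alpha(x,\pi^s)\le w_s$.

Let $\pi$ be any policy, and let $s^*\in[0,1]$ attain the minimum in (1) for $\pi$. Round $s^*$ up to a grid point $s$. Then
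$$
w_s\le s^*+\frac\delta4+\frac{1+\epsilon}{\alpha}E^\pi(G-s^*)_++\frac\delta4\le(1+\epsilon)W_\alpha(x,\pi)+\frac\delta2 .
$$
The first inequality follows from Lemma 4 and (13) when $s<1$, and from $w_1=1$ when $s=1$. Taking the infimum over $\pi$ gives
$$
\min_sw_s\le(1+\epsilon)W_\alpha^*(x)+\delta/2 .
$$

Finally, simulate each policy $O((\alpha\delta)^{-2}\log(J/\delta))$ times. By Hoeffding's inequality, the resulting estimates satisfy $|\hat w_s-w_s|\le\delta/4$ for all $s$ with probability at least $1-\delta/2$. Let $\hat s$ minimize $\hat w_s$. The outputs $\hat\pi=\pi^{\hat s}$ and $\hat W=\hat w_{\hat s}+\delta/4$ satisfy (4).

The smaller tolerance passed to Lemma 4 changes $\log\Xi$ by at most a constant factor, so the operation bound holds. ∎

## VI. Examples

### A. A Network of Thermal Loads

Consider $n$ copies of the thermostatically controlled load in [1], coupled by heat exchange and driven by Gaussian noise:
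$$
X_{t+1}=a(\mathrm{Id}-\mathcal L)X_t-cU_t+o+D_t .
$$
Here $a=e^{-1/48}$ is the value used in [1], and $\mathcal L$ is a symmetric graph Laplacian with $\|\mathcal L\|\le1$. The covariance of $D_t$ is $\sigma^2\mathrm{Id}$, and $c,\sigma>0$ are fixed.

Let $K=[20,21]^n$, described by unit normals. Let $A$ be any non-empty closed convex subset of $[0,1]^n$, such as one defined by a shared power budget. The sensors may be noisy and may cover only some of the loads.

Since $(1-a^2)^{-1/2}<5$, we have $\kappa<5$ and $\bar b\le5c$, and we may take $R=\sqrt{nT}$. For the indicator or clipped cost, Theorem 1 therefore uses
$$
\exp\Big(O\big(\epsilon^{-1}\log^3\tfrac{nT}{\alpha\epsilon\delta}\big)\Big)
$$
operations, with a constant that depends only on $c/\sigma$. A state grid at any fixed resolution finer than the width of $K$ has exponentially many points in $n$.

### B. A System with Finitely Supported Noise

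Chance-constrained programs with finite distributions are known to be NP-hard [27]. The following reduction is in the same spirit and shows hardness at the accuracy of Theorem 1.

**Proposition 1 (Hardness for finite noise).** *Let $T=1$, $x=0$, $X_1=U_0+D_0$, and $A=K=[-1,1]^n$, and use the indicator cost. Let $D_0$ be uniform on a given list of $p$ vectors. It is NP-hard to compute a number $\hat W$ with*
$$
W_1^*(0)\le\hat W\le1.1\,W_1^*(0)+\frac1{100p}.
$$
*This holds even when $D_0$ is centered and $\kappa=1$.*

*Proof.* Take a simple graph with $p$ vertices and $n\ge1$ edges, and orient its edges. For each vertex $v$, define $w^v\in\mathbb R^n$ as follows. Its coordinate for an edge is $2$ if $v$ is the tail, $-2$ if $v$ is the head, and $0$ otherwise. Let $D_0$ be uniform on these $p$ vectors. All its coordinates have mean zero and the same variance, so $\kappa=1$.

For any control $u$, the vertices with $u+w^v\in K$ form an independent set. Indeed, the vectors of adjacent vertices differ by $4$ in one coordinate.

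Conversely, take an independent set. For each edge, set the corresponding coordinate of $u$ to $-1$ if the tail belongs to the set, to $1$ if the head does, and to $0$ otherwise. Then $u\in A$, and $u+w^v\in K$ for every $v$ in the set.

Randomizing $u$ cannot lower the minimal failure probability. Thus $pW_1^*(0)$ is the size of a minimum vertex cover. That size is at least one, so $p\hat W$ approximates it within a factor of $1.11$. Approximation within any constant factor below $7/6$ is NP-hard [28]. ∎

Consequently, Theorem 1 does not extend to finitely supported noise unless every problem in NP has a randomized quasi-polynomial algorithm.

## VII. Concluding Remarks

For linear Gaussian systems under Assumptions 1 and 2, we have shown that risk-sensitive and probabilistic safety values can be approximated, together with a near-optimal feedback policy, without a state grid. At a fixed relative accuracy, the running time is quasi-polynomial when $\kappa$ is bounded and the data are polynomially scaled. Partial observation does not change the bound.

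The guarantee is a complexity result. Its exponent is large, and we have not tested the algorithm numerically. It gives no useful bound for exponentially unstable dynamics, and it does not cover nonlinear models such as the stormwater system of [1].

Theorem 2(a) applies to every causal pair, so smaller families of basis functions still give convex programs with valid safety bounds. Their practical performance deserves study. We also leave open whether the scheme extends to general log-concave noise, and whether polynomial time is possible when $\kappa$ is bounded.

## Appendix

*Proof of Lemma 1.* Write $X_t=\bar X_t+X_t^\circ$, where $\bar X_0=x$ and $\bar X_{t+1}=F_t\bar X_t+B_tU_t+o_t$. Then
$$
Y_t=C_t\bar X_t+Y_t^\circ,\qquad Y_t^\circ=C_tX_t^\circ+D_t' .
$$
The vector $\bar X_t$ is a known affine function of $U_0,\dots,U_{t-1}$. By induction on $t$, every policy makes $U_t$ a Borel function of $(Y_0^\circ,\dots,Y_t^\circ,\Theta)$. Conversely, a controller can compute $\bar X_t$ from its past controls and recover $Y_t^\circ$. It can therefore implement any such family of functions.

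Write the stacked noise as a linear image of a standard Gaussian vector in $\mathbb R^k$, where $k\le2nT$. Each coordinate of each $Y_t^\circ$ is a linear functional of this vector. Apply Gram–Schmidt to these functionals in temporal order, omitting dependent ones, and complete the result to an orthonormal basis.

Let $Z$ be the coordinates in this basis, and let $k_t$ be the rank of the functionals available at time $t$. Then $(Y_0^\circ,\dots,Y_t^\circ)$ and $(Z_1,\dots,Z_{k_t})$ are linear functions of each other. This proves the first statement.

For the second statement, write
$$
h_i^\top X_t-\bar h_i=(h_i^\top\bar X_t-\bar h_i)+h_i^\top X_t^\circ .
$$
The first term is affine in $U$. The second equals $c_j^\top Z$, where $|c_j|^2=\operatorname{Var}(h_i^\top X_t^\circ)\le\bar\sigma^2$. Each step of the construction takes polynomially many operations. ∎

## References

[1] M. P. Chapman, R. Bonalli, K. M. Smith, I. Yang, M. Pavone, and C. J. Tomlin, "Risk-sensitive safety analysis using Conditional Value-at-Risk," *IEEE Trans. Autom. Control*, 2022. arXiv:2101.12086.

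[2] M. P. Chapman, M. Fauß, and K. M. Smith, "On optimizing the Conditional Value-at-Risk of a maximum cost for risk-averse safety analysis," *IEEE Trans. Autom. Control*, 2023. arXiv:2106.00776.

[3] A. Abate, M. Prandini, J. Lygeros, and S. Sastry, "Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems," *Automatica*, vol. 44, 2008.

[4] S. Esmaeil Zadeh Soudjani and A. Abate, "Adaptive and sequential gridding procedures for the abstraction and verification of stochastic processes," *SIAM J. Appl. Dyn. Syst.*, vol. 12, 2013.

[5] J. Ding, A. Abate, and C. Tomlin, "Optimal control of partially observable discrete time stochastic hybrid systems for safety specifications," in *Proc. Amer. Control Conf.*, 2013.

[6] K. Lesser and M. Oishi, "Reachability for partially observable discrete time stochastic hybrid systems," *Automatica*, vol. 50, 2014.

[7] A. P. Vinod and M. M. K. Oishi, "Stochastic reachability of a target tube: Theory and computation," *Automatica*, vol. 125, 2021.

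[8] A. P. Vinod and M. M. K. Oishi, "Affine controller synthesis for stochastic reachability via difference of convex programming," in *Proc. IEEE Conf. Decis. Control*, 2019.

[9] S. Prajna, A. Jadbabaie, and G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[10] B. Xue and C.-H. L. Ong, "Converse barrier certificates for set-based stochastic reach-avoid verification," arXiv:2608.30318, 2026.

[11] G. Lan, "Complexity of stochastic dual dynamic programming," *Math. Program.*, 2022. arXiv:1912.07702.

[12] V. Leclère, "SDDP has polynomial iteration complexity in the horizon," arXiv:2610.12713, 2026.

[13] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," arXiv:2506.15392, 2025.

[14] M. Boué and P. Dupuis, "A variational representation for certain functionals of Brownian motion," *Ann. Probab.*, vol. 26, 1998.

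[15] C. Borell, "Diffusion equations and geometric inequalities," *Potential Anal.*, vol. 12, 2000.

[16] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[17] D. Bampou and D. Kuhn, "Scenario-free stochastic programming with polynomial decision rules," in *Proc. IEEE Conf. Decis. Control*, 2011.

[18] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[19] A. Klivans, R. O'Donnell, and R. Servedio, "Learning geometric concepts via Gaussian surface area," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2008.

[20] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos, "Smoothed analysis for learning concepts with low intrinsic dimension," in *Proc. Conf. Learn. Theory*, 2024.

[21] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*. Springer, 2003.

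[22] V. Chernozhukov, D. Chetverikov, and K. Kato, "Comparison and anti-concentration bounds for maxima of Gaussian random vectors," *Probab. Theory Relat. Fields*, vol. 162, 2015.

[23] R. T. Rockafellar and S. Uryasev, "Conditional Value-at-Risk for general loss distributions," *J. Bank. Finance*, vol. 26, 2002.

[24] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[25] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.

[26] A. Ben-Tal, S. Boyd, and A. Nemirovski, "Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems," *Math. Program.*, vol. 107, 2006.

[27] J. Luedtke, S. Ahmed, and G. L. Nemhauser, "An integer programming approach for linear programs with probabilistic constraints," *Math. Program.*, vol. 122, 2010.

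[28] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, 2001.
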